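# Poisson Estimators as Quantum Measurements: An Exact Form of the Polydisc Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polydisc transform links estimation of $p$ Poisson means, under the loss $\sum_j(\delta_j-\tau_j)^2/\tau_j$, to a location problem in $2p$ dimensions. Is there a location problem in which Poisson risks occur exactly? We show that there is: estimation of the amplitude $\omega\in\mathbb C^p$ of a quantum coherent state, with $\tau_j=|\omega_j|^2$. Averaged over phases, the mean squared error of any measurement is a Poisson risk plus a nonnegative term. Among phase-invariant priors not concentrated on the coordinate hyperplanes, we characterize those for which the two Bayes risks coincide. All mixtures of centered circular Gaussians with diagonal covariance in that class qualify, and their optimal measurements are explicit. For $p\ge2$, the Clevenson–Zidek estimator becomes an admissible minimax measurement that dominates James–Stein. In contrast, every finite-risk rule based on the Gaussian (heterodyne) observation is inadmissible unless it is complex affine. On all rectangularly convex sets, one fixed measurement attains the Poisson minimax risk up to an absolute constant. The minimax risk for $k$-sparse amplitudes lies between $k$ and $5k/4$ in every dimension.

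*Key words and phrases.* Polydisc transform, coherent state, Bayes risk, admissibility, subnormal shift, moment problem, sparsity.

## 1. Introduction

In decision theory a Poisson count often behaves like a pair of Gaussian observations. Let $X$ have $p$ independent Poisson$(\tau_j)$ components, and measure error by

$$L(\delta,\tau)=\sum_j(\delta_j-\tau_j)^2/\tau_j. \tag{1}$$

The estimator $X$ is inadmissible as soon as $2p\ge3$ [Clevenson and Zidek (1975)]. When $\tau$ is confined to a domain $T$, Johnstone and MacGibbon (1992), hereafter JM, found that the minimax risk is governed asymptotically by the Laplacian on the *polydisc transform*

$$\Omega=\{\omega\in\mathbb C^p:\tau(\omega)\in T\},\qquad \tau(\omega)=(|\omega_1|^2,\dots,|\omega_p|^2).$$

The same operator governs estimation of a Gaussian mean in $\Omega\subset\mathbb R^{2p}$. In their Remark 3, JM point out that the statistical reason for this is unclear. The $p$ angles added by the transform mean nothing in the count experiment, and the Gaussian and Poisson risks agree only approximately.

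Is there an experiment in which the angles are real unknowns and Poisson risks are, exactly, mean squared errors for $\omega$? We find one in quantum optics. It can be described without any physics.

The statistician chooses a $\sigma$-finite measure space $(\mathcal Y,\nu)$, an orthonormal family $\{g_x:x\in\mathbb Z_+^p\}$ in complex $L^2(\nu)$, and a measurable function $f:\mathcal Y\to\mathbb C^p$. Call this choice a *measurement* $M$. The observation $Y$ then has $\nu$-density $|\Psi_\omega|^2$, where

$$\Psi_\omega(y)=e^{-\|\omega\|^2/2}\sum_x\frac{\omega^x}{\sqrt{x!}}\,g_x(y). \tag{2}$$

The estimate is $f(Y)$, with risk

$$Q(M,\omega)=\int\|f-\omega\|^2|\Psi_\omega|^2\,d\nu .$$

By Naimark's theorem and the spectral theorem, these are exactly the procedures that quantum theory allows for estimating the amplitude of a $p$-mode coherent state. That is, they are the positive operator-valued measures on $\mathbb C^p$ acting in $\ell^2(\mathbb Z_+^p)$ [Holevo (2011), Chapter 2].

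Both classical experiments are available. If $\nu$ is counting measure on $\mathbb Z_+^p$ and $g_x$ is the indicator of $x$, then $Y$ is the Poisson vector with mean $\tau(\omega)$. If $\nu=\pi^{-p}dz$ on $\mathbb C^p$ and $g_x(z)=\bar z^xe^{-\|z\|^2/2}/\sqrt{x!}$, then

$$\Psi_\omega(z)=\exp(z^*\omega-\|z\|^2/2-\|\omega\|^2/2). \tag{3}$$

In this case $Y$ is a Gaussian vector $Z$ in $\mathbb R^{2p}$ with mean $\omega$ and covariance $I/2$. Physicists call this heterodyne detection.

One might expect the Gaussian choice to be the right one for estimating $\omega$. In fact the Poisson problem is the better guide to what can be achieved. The results fall under four headings.

1. Every measurement has the phase-averaged risk of a Poisson estimator, plus a nonnegative term (Section 2).
2. For phase-invariant priors not concentrated on the coordinate hyperplanes, there is a necessary and sufficient condition for equality of the two Bayes risks. When it holds, the optimal measurement is explicit (Section 3).
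3. For $p\geq2$, the Clevenson–Zidek rule yields an admissible minimax measurement. A finite-risk function of $Z$ can be admissible only if it is complex affine (Section 4).
4. On rectangularly convex sets, the two minimax risks agree up to an absolute constant (Section 5).

Section 6 discusses earlier work. The longer proofs are in the Appendix.

NOTATION. We write $z^*\omega=\sum\bar z_j\omega_j$, $|x|=\sum x_j$, $\omega^x=\prod\omega_j^{x_j}$ and $P_\tau(x)=e^{-|\tau|}\tau^x/x!$. The unit vectors are $e_j$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. Products and square roots of vectors are taken coordinatewise. The vector $\xi$ has independent standard exponential components, and $W$ has the law of $Z-\omega$, so that $\tau(W)$ is distributed as $\xi$. A law of the form $b+AW$, with $A$ a complex matrix, is *circular Gaussian*.

DEFINITIONS. (i) Let $\mathbf D$ be the class of Poisson estimators with $\delta_j(x)=0$ whenever $x_j=0$. For $\delta\in\mathbf D$, the risk under (1) is

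$$R(\delta,\tau)=\sum_j\left\{E_\tau\frac{(\delta_j(X+e_j)-\tau_j)^2}{X_j+1}+\tau_je^{-\tau_j}\right\}. \tag{4}$$

This formula also defines the risk when some $\tau_j=0$, in agreement with JM's Remark A.1. Put $\rho(T)=\inf_{\mathbf D}\sup_TR$. This is JM's minimax risk if $T$ meets every coordinate face, and is no smaller otherwise. The integrated and Bayes risks for a finite measure $F$ on $\mathbb R_+^p$ are $r(\delta,F)$ and $r(F)$.

(ii) The *lift* $\tilde F$ of $F$ is the measure on $\mathbb C^p$ obtained by writing $\omega_j=\sqrt{\tau_j}e^{i\theta_j}$, with independent uniform angles. Let $\bar Q(M,\tau)$ be the average of $Q(M,\omega)$ over these angles.

(iii) The Bayes and minimax risks over all measurements are $r_Q$ and $\rho_Q$. Those over estimators based on $Z$ are $r_Z$ and $\rho_Z$. Admissibility of a measurement always refers to the class of all measurements and to the parameter space $\mathbb C^p$.

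## 2. The risk identity

The series $\sum_x|\omega^x|\,\|g_x\|_\nu/\sqrt{x!}$ is finite. Hence, for almost every $y$, (2) converges absolutely and locally uniformly in $\omega$. By Fatou's lemma, $Q(M,\cdot)$ is lower semicontinuous.

Say that $M$ *realizes* $\delta\in\mathbf D$ if

$$\bar f_j\,g_x=\frac{\delta_j(x+e_j)}{\sqrt{x_j+1}}\,g_{x+e_j}\qquad\text{for all }x\text{ and }j. \tag{5}$$

**THEOREM 1.** *For each measurement $M$ there are $\delta\in\mathbf D$ and $v:\mathbb Z_+^p\to[0,\infty]$ such that*

$$\bar Q(M,\tau)=R(\delta,\tau)+E_\tau v(X)\qquad\text{for all }\tau\in\mathbb R_+^p, \tag{6}$$

*with $v\equiv0$ if and only if $M$ realizes $\delta$. If $M$ realizes an estimator $\delta\in\mathbf D$, then $Q(M,\omega)=R(\delta,\tau(\omega))$ wherever the right side is finite.*

PROOF. We have $\Psi_\omega=\sum_xP_\tau(x)^{1/2}e^{ix\cdot\theta}g_x$ and $\tau_jP_\tau(x+e_j)=\tau_j^2P_\tau(x)/(x_j+1)$. Therefore

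$$
\begin{aligned}
(\bar f_j-\bar\omega_j)\Psi_\omega={}&\sum_xP_\tau(x)^{1/2}e^{ix\cdot\theta}\left[\bar f_jg_x-\frac{\tau_j}{\sqrt{x_j+1}}g_{x+e_j}\right]\\
&-\sum_{x:x_j=0}(\tau_jP_\tau(x))^{1/2}e^{i(x-e_j)\cdot\theta}g_x .
\end{aligned}\tag{7}
$$

The frequencies in (7) are distinct. Apply Parseval's identity in $\theta$ for fixed $y$, and then integrate over $y$. Since $|\bar f_j-\bar\omega_j|=|f_j-\omega_j|$, this gives

$$\bar Q(M,\tau)=\sum_j\left\{\sum_xP_\tau(x)\Big\|\bar f_jg_x-\frac{\tau_j}{\sqrt{x_j+1}}g_{x+e_j}\Big\|_\nu^2+\tau_je^{-\tau_j}\right\}.$$

Put $\alpha_j(x)=\operatorname{Re}\int\bar g_{x+e_j}\bar f_jg_x\,d\nu$ if $f_jg_x\in L^2(\nu)$, and $\alpha_j(x)=0$ otherwise. Define

$$\delta_j(x+e_j)=\sqrt{x_j+1}\,\alpha_j(x),\qquad v_j(x)=\|\bar f_jg_x-\alpha_j(x)g_{x+e_j}\|_\nu^2,\qquad v=\sum_jv_j.$$

For real $t$, Pythagoras' theorem gives $\|\bar f_jg_x-tg_{x+e_j}\|_\nu^2=v_j(x)+(\alpha_j(x)-t)^2$. Comparison with (4) proves (6) and the criterion for $v\equiv0$.

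Under (5), the terms of (7) are multiples of distinct members of the orthonormal family. The same value is then obtained without averaging over $\theta$. $\square$

The same Parseval argument shows that if $\bar Q(M,\cdot)$ is finite everywhere, then $\sum_xP_\tau(x)\|f_jg_x\|_\nu^2<\infty$ for all $\tau$. The series for $f_j\Psi_\omega$ then converges in $L^2(\nu)$ locally uniformly in $\omega$, so $Q(M,\cdot)$ is continuous.

Theorem 1 places the measurement problem between the two problems compared by JM. For every $F$ and $T$,

$$r(F)\le r_Q(\tilde F)\le r_Z(\tilde F),\qquad\rho(T)\le\rho_Q(\Omega)\le\rho_Z(\Omega). \tag{8}$$

Which Poisson estimators can be realized? Equation (5) says that a weighted shift extends to a multiplication operator. The next lemma is the classical criterion for this [Berger's theorem; Gellar and Wallen (1970), Jewell and Lubin (1979)], in our notation.

**LEMMA 2.** *Let $\delta\in\mathbf D$ be given by $\delta_j(x+e_j)=(x_j+1)m(x+e_j)/m(x)$, where $m>0$ and $m(0)=1$. Then $\delta$ can be realized if and only if there is a random vector $S$ in $\mathbb R_+^p$ with*

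$$ES^x=x!\,m(x)^2\qquad\text{for all }x. \tag{9}$$

*In that case, let $\nu$ be the lift of the law of $S$ and take $f(z)=z$, $g_x(z)=\bar z^x/(\sqrt{x!}\,m(x))$.*

PROOF. Put $b(x)=\sqrt{x!}\,m(x)$. Then (5) reads $\bar f_jg_x=\{b(x+e_j)/b(x)\}g_{x+e_j}$, so $\bar f^{\,x}g_0=b(x)g_x$. Taking norms gives (9), with $S=\tau(f)$ under the probability $|g_0|^2d\nu$. Conversely, given (9), the stated $g_x$ are orthonormal and satisfy (5). $\square$

## 3. Bayes risks

Let $F$ be a finite measure with $F((0,\infty)^p)>0$, so that $m_F(x)=\int P_\tau(x)F(d\tau)>0$ for all $x$. By (4), the Bayes rule is

$$\delta_{F,j}(x+e_j)=E(\tau_j\mid X=x)=(x_j+1)\frac{m_F(x+e_j)}{m_F(x)},$$

and

$$r(\delta,F)-r(F)=\sum_j\sum_x\frac{m_F(x)}{x_j+1}\big[\delta_j(x+e_j)-\delta_{F,j}(x+e_j)\big]^2. \tag{10}$$

If $F$ has a finite first moment, substitution in (4) gives

$$r(F)=\int|\tau|\,F(d\tau)-\sum_j\sum_x(x_j+1)\frac{m_F(x+e_j)^2}{m_F(x)}. \tag{11}$$

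**THEOREM 3.** *Let $F$ be a probability measure with $F((0,\infty)^p)>0$. Let $\tau'$ and $\tau''$ be independent draws from the posterior distribution given $X=0$.*

(i) *The equality $r_Q(\tilde F)=r(F)$ holds if and only if $\tau'\tau''$ has the law of $S\xi$, for some random vector $S$ in $\mathbb R_+^p$ independent of $\xi$. The measurement of Lemma 2, with $m=m_F/m_F(0)$, is then Bayes.*

(ii) *Equality holds whenever $\tilde F$ is the law of $\sqrt\sigma\,W$, for a random vector $\sigma$ in $\mathbb R_+^p$ independent of $W$. One may take $\nu$ to be the law of $\sqrt{t't''}\,W$. Here $t'$ and $t''$ are independent draws, independent of $W$, from the posterior law of $t=(\sigma_j/(1+\sigma_j))_j$ given $X=0$.*

PROOF. The infimum $r_Q(\tilde F)$ is attained, by Lemma 7 in the Appendix. Since $m_F>0$, equations (6) and (10) show that $r_Q(\tilde F)=r(F)$ exactly when $\delta_F$ can be realized. By Lemma 2, this is condition (9).

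Now $E(\tau')^x=x!\,m(x)$ and $E\xi^x=x!$. So (9) says precisely that $\tau'\tau''$ and $S\xi$ have the same moments. These moments determine the law. Indeed, the posterior is proportional to $e^{-|\tau|}F(d\tau)$, so

$$E\exp\sum_j\sqrt{\tau'_j\tau''_j}\le\big(Ee^{|\tau'|/2}\big)^2<\infty .$$

Thus $\sqrt{\tau'\tau''}$, with independent random signs attached, has a moment generating function near $0$. This proves (i).

In (ii), given $\sigma$, the counts are independent and geometric, with probabilities $(1-t_j)t_j^{x_j}$. Hence $m(x)=E(t')^x$, and (9) holds with $S=t't''\xi$. $\square$

The components of $\sigma$ may be dependent and may have atoms at $0$. Part (ii) therefore covers the circular versions of the Student, Laplace, horseshoe and Gaussian spike-and-slab priors, with or without hyperpriors. We take $p=1$ in the following examples.

EXAMPLE A. *Spike and slab.* Let $\omega=0$ with probability $1-\varepsilon$, and $\omega=\sqrt\sigma\,W$ otherwise. Here $0<\varepsilon\le1$ and $\sigma>0$ are constants. With $t=\sigma/(1+\sigma)$, we have $m_F(0)=1-\varepsilon t$ and $m_F(x)=\varepsilon(1-t)t^x$ for $x\ge1$. Theorem 3 and (11) give

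$$r_Q(\tilde F)=\varepsilon t\left\{1+\frac{(1-\varepsilon)\,t(1-t)}{1-\varepsilon t}\right\}.$$

An oracle told whether $\omega=0$ has risk $\varepsilon t$. Not being told costs at most a factor $5/4$, and this constant is approached as $\varepsilon\to0$ with $\sigma=1$.

For estimators based on $Z$ the factor is unbounded. The posterior mean is $tZ$ times the posterior probability of the slab. By dominated convergence, its mean square is $o(\varepsilon)$ as $\varepsilon\to0$ with $\sigma$ fixed. Hence $r_Z(\tilde F)/(\varepsilon t)\to1+\sigma$.

EXAMPLE B. *Conjugate priors.* A gamma prior gives equality if and only if its shape is at most $1$. For such shapes it is a mixture of exponentials. For larger shapes the density of $\tau'\tau''$ tends to zero at the origin, whereas a mixture of exponential densities is decreasing.

EXAMPLE C. *The condition in* (ii) *is not necessary.* The density proportional to $(1+4\tau)e^{-\tau}$ is not decreasing, so it is not a mixture of exponentials. Here $m(x)=2^{-x}(2x+3)/3$, and

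$$x!\,(2x+3)^2=\int_0^\infty s^x(1+4s^2)e^{-s}\,ds,$$

so (9) holds. On the other hand, a prior of bounded support, other than the point mass at $0$, never gives equality. The reason is that $S\xi$ is unbounded unless $S=0$.

## 4. Admissibility

The unrestricted minimax risk $\rho_Q(\mathbb C^p)$ equals $p$. The estimator $Z$ has risk $p$, and independent exponential priors with mean $\sigma$ have $r(F)=p\sigma/(1+\sigma)$.

For $p\ge2$, the James–Stein (1961) and Clevenson–Zidek estimators are

$$\hat\omega_{\rm JS}=\Big(1-\frac{p-1}{\|Z\|^2}\Big)Z,\qquad\delta_{\rm CZ}=\Big(1-\frac{p-1}{|X|+p-1}\Big)X.$$

In our experiment they compete in a single decision problem.

**THEOREM 4.** *Let $p\ge2$. Let $\nu$ be the law of $\sqrt{t't''}\,W$, where $t'$ and $t''$ are independent Beta$(1,p-1)$ scalars, independent of $W$. There is a measurement $M_{\rm CZ}$ realizing $\delta_{\rm CZ}$, whose estimate has distribution*

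$$e^{-\|\omega\|^2}\,\big|{}_1F_1(p;1;z^*\omega)\big|^2\,\nu(dz).$$

*It is minimax and admissible. With $N\sim\mathrm{Poisson}(\|\omega\|^2)$, its risk is*

$$Q(M_{\rm CZ},\omega)=E_\omega\|\hat\omega_{\rm JS}-\omega\|^2-E\frac{(p-1)^2}{(N+p-1)(N+p)}. \tag{12}$$

*At the origin it has risk $1/p$, while the James–Stein estimator has risk $1$.*

PROOF. Write $n=|x|$. The rule $\delta_{\rm CZ}$ has the form in Lemma 2 with

$$m(x)=\frac{n!\,(p-1)!}{(n+p-1)!}=E(t')^n.$$

So (9) holds with $S=t't''\xi$. The multinomial theorem turns (2) into the stated confluent hypergeometric series.

Put $h(n)=(n+1)/(n+p)$, so that $\delta_{{\rm CZ},j}(x+e_j)=(x_j+1)h(n)$. Then (4) gives

$$R(\delta_{\rm CZ},\tau)=E\big[(N+p)h(N)^2-2Nh(N-1)+N\big]=p-(p-1)^2E\Big[\frac2{N+p-1}-\frac1{N+p}\Big].$$

The James–Stein risk is $p-(p-1)^2E\|Z\|^{-2}$. Since $\|Z\|^2$ is a Poisson mixture of gamma variables with shape $N+p$, we have $E\|Z\|^{-2}=E(N+p-1)^{-1}$. This proves (12) and minimaxity. Admissibility is proved in the Appendix. $\square$

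Can one do as well by keeping $Z$ and improving the estimator? The Gaussian problem has many admissible rules, including one that dominates James–Stein [Kubokawa (1991)]. Only complex affine ones can remain admissible when the measurement may be changed.

**THEOREM 5.** *Let $p\ge1$.*

(i) *Suppose that an estimator $f(Z)$ has finite risk everywhere and is admissible among all measurements. Then $f(z)=Cz+b$ almost everywhere, for some $b\in\mathbb C^p$ and some nonnegative Hermitian matrix $C$.*

(ii) *If a probability measure $\Pi$ on $\mathbb C^p$ satisfies $r_Q(\Pi)=r_Z(\Pi)$, then $\Pi$ is circular Gaussian, possibly degenerate.*

No invariance is assumed in either part. The exceptions do occur, since for circular Gaussian priors an affine function of $Z$ is Bayes among all measurements [Yuen and Lax (1973), Holevo (1973)]. Together, Theorems 3 and 5(ii) show that for every non-Gaussian mixture in Theorem 3(ii),

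$$r(F)=r_Q(\tilde F)<r_Z(\tilde F).$$

## 5. Rectangularly convex sets

Following JM, call a nonempty set $T$ *rectangularly convex* (at $0$) if $[0,\tau]\subset T$ whenever $\tau\in T$. Neither convexity nor boundedness is required. Put

$$J(T)=\sup_{\tau\in T}\sum_j\frac{\tau_j}{1+\tau_j},\qquad\mu^*=\sup_{a>0}\frac{a/(1+a)}{\rho([0,a])}.$$

JM (Section 3.1) show that $\mu^*$ is finite and that $\rho([0,\tau])=\sum_j\rho([0,\tau_j])$. They also report the computed bound $\mu^*<1.251$ of Gourdin, Jaumard and MacGibbon (1990).

**THEOREM 6.** *The estimator $\delta_j(X)=(X_j-1)_+$ is realized by a measurement $M_1$ that treats the coordinates separately. For every $p$ and every rectangularly convex $T\subset\mathbb R_+^p$,*

$$\frac{J(T)}{\mu^*}\le\rho(T)\le\rho_Q(\Omega)\le\sup_{\omega\in\Omega}Q(M_1,\omega)\le\frac95J(T). \tag{13}$$

*In particular, using the computed bound on $\mu^*$, the maximum risk of $M_1$ on $\Omega$ is at most $2.26\,\rho(T)$.*

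PROOF. Products of measurements realize the corresponding coordinatewise rules, so take $p=1$ for the construction. Let $\mathcal Y$ consist of $\mathbb C$ and one extra point of unit mass. At the extra point put $f=0$, and let $g_0$ be the indicator of that point.

On $\mathbb C$, let $\nu$ be the law of $\sqrt U\,W$, with $U$ uniform on $(0,1)$ and independent of $W$. Then $\int|z|^{2n}d\nu=b_n^2$, where $b_n^2=n!/(n+1)$. Put $f(z)=z$ and $g_{n+1}(z)=\bar z^n/b_n$ for $n\ge0$, with $g_{n+1}=0$ at the extra point. Since $b_x/b_{x-1}=x/\sqrt{x+1}$, (5) holds with $\delta(x+1)=x$.

Comparing $(X-1)_+$ with $X-1$ gives the risk in one coordinate:

$$R_1(\tau)=1+\frac{1-e^{-\tau}(1+2\tau)}{\tau},\qquad R_1(0)=0.$$

We check in the Appendix that

$$R_1(\tau)\le\min\Big\{\frac95\,\frac\tau{1+\tau},\ \frac54\Big\}. \tag{14}$$

This gives the last inequality in (13). The first follows from $\rho(T)\ge\rho([0,\tau])$ for $\tau\in T$, and the second is (8). $\square$

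EXAMPLE D. *Sparse vectors.* Let $T_k$ consist of the vectors with at most $k$ nonzero components, $1\le k\le p$, and let $\Omega_k$ be its transform. Exponential priors on $k$ fixed coordinates, together with (14), give

$$k\le\rho(T_k)\le\rho_Q(\Omega_k)\le5k/4 .$$

The upper bound is achieved without knowledge of $k$.

For comparison, the minimax risk for $k$-sparse real means in noise of variance $s^2$ is asymptotic to $2s^2k\log(p/k)$ as $k/p\to0$ [Donoho, Johnstone, Hoch and Stern (1992); Johnstone (2019), Chapter 8]. Restriction to real $\omega$ therefore gives

$$\rho_Z(\Omega_k)\ge(1+o(1))\,k\log(p/k).$$

Thus the parallel between Poisson and Gaussian risks fails by an unbounded factor on sparse sets, while the parallel with the measurement problem persists. The logarithm disappears because $M_1$ makes no error at a zero coordinate and has bounded risk at every other one.

*Linear versus nonlinear estimators.* JM conjectured that nonlinear estimators gain substantially when $\Omega$ is not quadratically convex. Theorem 6 determines the gain, up to constants, for compact rectangularly convex $T\neq\{0\}$.

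The affine rules in $\mathbf D$ are $\delta_j=a_jX_j$, and their risks $\sum_j\{a_j^2+(1-a_j)^2\tau_j\}$ are affine in $\tau$. The linear minimax risk $\rho_L(T)$ is therefore that of the convex hull, which is $J(\operatorname{conv}T)$ by JM's Lemma 3. Hence

$$\frac59\,\frac{J(\operatorname{conv}T)}{J(T)}\le\frac{\rho_L(T)}{\rho(T)}\le\mu^*\,\frac{J(\operatorname{conv}T)}{J(T)} .$$

## 6. Discussion

The doubling of dimension appears heuristically in Brown (1979). It is developed by JM, with the asymptotics proved in Johnstone and MacGibbon (1993). The comparison with the hardest rectangle in Section 5 is the method of Donoho, Liu and MacGibbon (1990).

Quantum Bayes estimation of one real parameter was solved by Personick (1971). For a complex amplitude, the Gaussian prior was treated by Yuen and Lax (1973), Belavkin and Grishanin (1973) and Holevo (1973). Priors on a circle lead to the classical phase problem [Helstrom (1976), Holevo (2011)].

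The idea of bounding the risk through a non-self-adjoint operator, here multiplication by $\bar f_j$, belongs to that early literature. The first Bayes inequality in (8) is a bound of the same "right logarithmic derivative" type. What is added here is its identification with a Poisson risk, the identity (6), and the determination of when the bound is attained.

For general priors, recent work gives lower bounds [Suzuki (2024)] and a benchmark within a factor two of the optimum [Albarelli, Branford and Rubio (2026)]. Gandar and Rubio (2026) give closed-form strategies for real parameters of Gaussian states. We know of no earlier exact solution for the non-Gaussian mixtures of Theorem 3. Moment problems like (9) are used to construct generalized coherent states by Klauder, Penson and Sixdeniers (2001).

Salmon, Strelchuk and Arvidsson-Shukur (2024) apply James–Stein shrinkage to the outcome of a Gaussian measurement; see also Rhodes, Moore and Dunningham (2026). For coherent states, Theorem 5 shows that no nonlinear processing of the heterodyne outcome with finite risk is admissible, and Theorem 4 supplies an admissible improvement on James–Stein. Minimax theory in the quantum Gaussian sequence model has been developed for Sobolev ellipsoids by Butucea, Guţă and Nussbaum (2018) and Lahiry and Nussbaum (2022). Theorem 6 covers nonconvex sets as well, although only up to a constant.

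REMARK 1. JM's Remark 5 asks about other families. Take $p=1$ and a power series family $P_\tau(x)=c(x)\tau^x/K(\tau)$, with all $c(x)>0$. Keep the loss (1), and put $\Psi_\omega=K(\tau)^{-1/2}\sum\sqrt{c(x)}\,\omega^xg_x$. The calculations in Theorem 1 and Lemma 2 are unchanged once $x+1$ is replaced by $c(x)/c(x+1)$.

A Bayes rule can then be realized exactly when

$$c(x)\Big(\int\tau^xK(\tau)^{-1}F(d\tau)\Big)^2$$

is the moment sequence of a measure on $\mathbb R_+$. For the negative binomial family of index $a\le1$, $c(x)=\Gamma(a+x)/(\Gamma(a)x!)$ is itself a moment sequence. Products of moment sequences are moment sequences, so the two Bayes risks agree for *every* $F$ not concentrated at $0$. The cases $a=1/2$ and $a=1$ are the one-mode and two-mode squeezed vacuum states. The loss in these families is no longer normalized by Fisher information.

REMARK 2. All results concern pure states, with no thermal noise. When the criterion of Theorem 3 fails, we have not evaluated $r_Q$. We do not claim that the constants in (13) are best possible, nor do we offer optical implementations of the measurements.

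## Appendix

Write $\psi_\omega=(e^{-\|\omega\|^2/2}\omega^x/\sqrt{x!})_x\in\ell^2(\mathbb Z_+^p)$. A *full torus* is a set $\{\omega:\tau(\omega)=\tau\}$ with all $\tau_j>0$.

**LEMMA 7.** *Every sequence of measurements has a subsequence $M_n$ with the following property. If $\liminf Q(M_n,\omega)<\infty$ on a set whose closure contains a full torus, then some measurement $M$ satisfies $Q(M,\omega)\le\liminf Q(M_n,\omega)$ for all $\omega$. Consequently $r_Q(\tilde F)$ is attained when $F((0,\infty)^p)>0$.*

PROOF. Regard the complex measures $B\mapsto\int_{f\in B}\bar g_xg_{x'}\,d\nu$ as measures on the compact space $\mathbb C^p\cup\{\infty\}$. Their total variations are at most $1$. Along a diagonal subsequence they all converge weakly, and the limits form a positive operator-valued measure.

Since $\psi_\omega$ is a norm limit of finitely supported vectors, the law of the estimate converges weakly for each $\omega$. The loss, set equal to $+\infty$ at $\infty$, is lower semicontinuous. This gives the inequality.

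The operator assigned to $\{\infty\}$ annihilates every $\psi_\omega$ at which the limit inferior is finite. By continuity it annihilates those on a full torus. Taking Fourier coefficients in $\theta$ shows that it annihilates every basis vector. The limit is therefore a measurement.

For the last assertion, apply this to a minimizing sequence. Fatou's lemma shows that the limit inferior is finite almost everywhere on some full torus, and that the limit measurement is Bayes. $\square$

**Admissibility in Theorem 4.** We use Blyth's (1951) method, in the manner of Brown and Hwang (1982). Let $\chi_k(t)=(1+k^{-1}\log(1-t))_+$. Mix independent exponential components with common mean $t/(1-t)$ over the finite measure $(1-t)^{-2}\chi_k(t)^2dt$ on $(0,1)$, and call the result $F_k$. Then $F_k\ge F_1$, and $\tilde F_1$ has full support. The marginal of $F_k$ depends only on $n=|x|$:

$$m_k(n)=\int_0^1t^n(1-t)^{p-2}\chi_k^2\,dt .$$

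Integration by parts and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\big[(n+p)m_k(n+1)-(n+1)m_k(n)\big]^2&=4\Big(\int_0^1t^{n+1}(1-t)^{p-1}\chi_k\chi_k'\,dt\Big)^2\\
&\le4m_k(n)\int_0^1t^n(1-t)^p\chi_k'^2\,dt .
\end{aligned}
$$

Insert this in (10), and use $\binom{n+p-1}n/(n+p)\le\binom{n+p-2}n/(p-1)$. We obtain

$$
\begin{aligned}
r(\delta_{\rm CZ},F_k)-r(F_k)&=\sum_n\binom{n+p-1}n\frac{[(n+p)m_k(n+1)-(n+1)m_k(n)]^2}{(n+p)\,m_k(n)}\\
&\le\frac4{p-1}\int_0^1(1-t)\chi_k'^2\,dt=\frac4{(p-1)k}.
\end{aligned}
$$

Suppose that $M$ dominates $M_{\rm CZ}$. Both risks are bounded, and hence continuous. Their difference therefore has an integral $\eta>0$ against $\tilde F_1$. By Theorem 1,

$$r(F_k)\le\int Q(M,\omega)\,\tilde F_k(d\omega)\le r(\delta_{\rm CZ},F_k)-\eta$$

for every $k$. This is impossible for large $k$. $\square$

**Proof of Theorem 5.** Let $H$ be a probability measure on $\mathbb C^p$ with all exponential moments finite. Put

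$$\Phi_H(z)=\int e^{2\operatorname{Re}z^*\omega}H(d\omega),\qquad f_H(z)=\frac1{\Phi_H(z)}\int\omega\,e^{2\operatorname{Re}z^*\omega}H(d\omega).$$

If $H$ is proportional to $e^{-\|\omega\|^2}\Pi(d\omega)$, then $f_H(Z)$ is the Gaussian Bayes rule for $\Pi$.

*Step 1: local changes of measurement.* Start from (3) with $f=f_H$. Choose a ball $A$, a disjoint translate $A+c$, a real $\varepsilon$, and a complex $\gamma$ with $|\gamma|=1$. For $z\in A$ and $w=z+c$, replace each pair $(g_x(z),g_x(w))$ by

$$\big(g_x(z)\cos\varepsilon+\gamma g_x(w)\sin\varepsilon,\ \ g_x(w)\cos\varepsilon-\bar\gamma g_x(z)\sin\varepsilon\big).$$

This is a unitary operation on $L^2(\nu)$, so it produces another measurement. The risk changes by

$$
\begin{aligned}
D(\omega)=\int_A&\big(\|f(z)-\omega\|^2-\|f(w)-\omega\|^2\big)\\
&\times\Big\{\sin2\varepsilon\,\operatorname{Re}\big(\gamma\overline{\Psi_\omega(z)}\Psi_\omega(w)\big)+\sin^2\varepsilon\,\big(|\Psi_\omega(w)|^2-|\Psi_\omega(z)|^2\big)\Big\}\,\nu(dz).
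\end{aligned}
$$

By (3), $e^{\|\omega\|^2}D(\omega)$ is continuous and grows at most exponentially. Call $H$ *stationary* if $\int e^{\|\omega\|^2}D\,dH\ge0$ for all these choices.

*Step 2: a stationary $H$ is circular Gaussian.* Let $\varepsilon\to0$ from both sides, take $\gamma=1$ and $\gamma=i$, and shrink $A$ to a point. This gives, for all $z\ne w$,

$$\int\big(\|f(z)-\omega\|^2-\|f(w)-\omega\|^2\big)e^{\omega^*z+w^*\omega}H(d\omega)=0. \tag{15}$$

[This is a form of the optimality condition of Holevo (1973).]

Fix $w$, and let $E_w$ denote expectation under the probability measure proportional to $e^{2\operatorname{Re}w^*\omega}H(d\omega)$. Put $\eta=\omega-f(w)$, $z=w+\zeta$ and $d=f(z)-f(w)$. Then $E_w\eta=0$, and (15) becomes

$$E_w\big[(\|d\|^2-d^*\eta-\eta^*d)\,e^{\eta^*\zeta}\big]=0. \tag{16}$$

Define $C=E_w\eta\eta^*$ and $B=E_w\eta\eta^{\mathsf T}$, and put $a=C\zeta$, $b=B\bar\zeta$. Up to errors $O(\|\zeta\|^2)$,

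$$d=a+b,\qquad E_w\eta e^{\eta^*\zeta}=a,\qquad E_w\bar\eta e^{\eta^*\zeta}=\bar b .$$

The terms of second order in (16) therefore give

$$0=\|a+b\|^2-(a+b)^*a-b^*(a+b)=a^*b-b^*a .$$

Thus $b^*a=\zeta^{\mathsf T}\bar BC\zeta$ is real for all $\zeta$. Replacing $\zeta$ by $e^{i\pi/4}\zeta$ shows that it vanishes. The symmetric part of $\bar BC$ is then zero, which after conjugation reads $B\bar C+CB=0$.

Multiply by $B^*$ and take traces:

$$\operatorname{tr}(B\bar CB^*)+\operatorname{tr}(B^*CB)=0 .$$

Both terms are nonnegative, so $CB=0$. Since $\eta$ lies almost surely in the range of $C$, so do the columns of $B$. Hence $B=0$.

This holds at every $w$. Therefore $f$ is holomorphic, with derivative matrix $C=C(w)$. As $C$ is Hermitian, each entry is holomorphic together with its conjugate, and so is constant. We conclude that

$$f(z)=Cz+f(0),\qquad\log\Phi_H(z)=z^*Cz+2\operatorname{Re}z^*f(0).$$

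Thus $H$ is circular Gaussian.

*Step 3: proof of* (ii). If $r_Q(\Pi)=r_Z(\Pi)$, no local change can lower the integrated risk of the Gaussian Bayes rule. So $H\propto e^{-\|\omega\|^2}\Pi$ is stationary, and hence circular Gaussian. Since $\Pi\propto e^{\|\omega\|^2}H$ has finite mass, it is circular Gaussian too.

*Step 4: an admissible rule is nearly Bayes.* We adapt Stein (1955). Let $Q_0$ be the risk of the rule in (i). It is finite everywhere, and hence continuous, because $Z$ has an exponential family of distributions. Take a dense sequence $\omega_0=0,\omega_1,\omega_2,\dots$, and fix $\kappa>0$.

For some $n$, no measurement satisfies both

$$Q(M,0)\le Q_0(0)-\kappa\qquad\text{and}\qquad Q(M,\omega_l)\le Q_0(\omega_l)+1/n\quad(1\le l\le n).$$

Otherwise Lemma 7 would give a measurement with risk at most $Q_0$ on the dense sequence and strictly smaller at $0$. By lower semicontinuity it would dominate the given rule.

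Consider the vectors $(Q(M,\omega_l)-Q_0(\omega_l))_{0\le l\le n}$, as $M$ ranges over measurements with finite risk everywhere. They form a convex set, since randomization between measurements is allowed. This set contains $0$ and misses the orthant below $(-\kappa,1/n,\dots,1/n)$. By separation there are weights $\lambda_l\ge0$, not all zero, with

$$\sum_l\lambda_l\big[Q(M,\omega_l)-Q_0(\omega_l)\big]\ge-\kappa\lambda_0+\frac1n\sum_{l\ge1}\lambda_l .$$

The vector $0$ forces $\lambda_0>0$. Normalize the weights and take $\kappa=1/k$. We obtain finitely supported measures $\Pi_k$, with $\Pi_k(\{0\})=1$, such that

$$\int\big[Q(M,\omega)-Q_0(\omega)\big]\,\Pi_k(d\omega)\ge-1/k \tag{17}$$

for all measurements of finite risk.

*Step 5: passage to the limit.* The first part of this step follows Brown (1971). Let $c_k=\int e^{-\|\omega\|^2}d\Pi_k\ge1$, let $H_k=c_k^{-1}e^{-\|\omega\|^2}\Pi_k$, and write $f_k=f_{H_k}$. Apply (17) to the rule $f_k(Z)$. Because $\Pi_k$ has unit mass at $0$,

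$$\pi^{-p}\int\|f-f_k\|^2e^{-\|z\|^2}dz\le1/k .$$

So $f_k\to f$ locally in $L^2$.

The function $u_k=\log\Phi_{H_k}$ is convex, vanishes at $0$, and has real gradient $2f_k$. Hence $u_k(y)\le2\|y\|\,\|f_k(y)\|$. Also, $u_k(z)$ is at most the average of $u_k$ over the unit ball about $z$. It follows that $\sup_k\Phi_{H_k}(z)<\infty$ for every $z$.

Thus all exponential moments of the $H_k$ are uniformly bounded. Along a subsequence, $H_k$ converges weakly to a probability measure $H$, and integrals of continuous functions of exponential growth converge as well. In particular, $f=f_H$ almost everywhere.

Now apply (17) to any of the local changes of Step 1. It gives

$$\int e^{\|\omega\|^2}D\,dH_k\ge-\frac1{kc_k}\ge-\frac1k .$$

In the limit, $H$ is stationary. Step 2 completes the proof of (i). $\square$

**Proof of (14).** The first bound is equivalent to

$$(1+2\tau-\tfrac45\tau^2)e^\tau\le1+3\tau+2\tau^2.$$

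The coefficient of $\tau^n$ on the left is $\{1+2n-\frac45n(n-1)\}/n!$, which is negative for $n\ge4$. The right side minus the left is therefore at least $\tau^2u(\tau)$, where

$$u(\tau)=\frac3{10}-\frac{11\tau}{30}+\frac{\tau^2}{40}+\frac{\tau^3}{24}+\frac{11\tau^4}{720}+\frac{\tau^5}{300}.$$

This polynomial is convex on $[0,\infty)$. It satisfies $u'(1)<0<u'(6/5)<0.014$ and $u(6/5)>0.007$. Its minimum therefore lies in $(1,6/5)$ and exceeds $0.007-0.014/5>0$.

The second bound is equivalent to $(1-\tau/4)e^\tau\le1+2\tau$. The left side is at most $1+3\tau/4+\tau^2/4+\tau^3/24$, which is at most $1+2\tau$ for $\tau\le3$. For $\tau\ge3$ the left side is decreasing. $\square$
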